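# Exact Recovery and Sharp Error Bounds in a Smoothing Method for Ramp Metering

Claude

*Autonomous unpublished manuscript*

***Abstract*— Optimal ramp metering under the Cell Transmission Model (CTM) is a nonsmooth control problem. Gu, Wu, Teo, Wu and Wang smooth its 'min' operators with a parameter $\epsilon$ and state that limit points of the smoothed optimal controls are optimal. We show that this can fail at a density bound, and we replace it by an exact result. We assume feasibility and the usual time-step condition, and we widen the density bounds by an explicit multiple of $\epsilon$. If the smoothed operator equals 'min' whenever its arguments differ by at least $\epsilon$, then the optimal value and the lexicographically least optimal control are affine in $\epsilon$ below a threshold. Extrapolation from two such globally optimal controls is then exactly feasible and exactly optimal. No convexity of the feasible set, uniqueness or constraint qualification is required. For rational data, the threshold can be chosen with polynomial bit length. For a class of smoothings that includes the original one, and for every $\epsilon$, we bound the excess delay explicitly. On a fixed road the bound has order $\epsilon T^2$ over $T$ steps, and this order is attained. Finally, a sign condition on the co-state certifies that a stationary point of the smoothed problem is globally optimal.**

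***Index Terms*— Cell transmission model, ramp metering, smooth approximation, exact recovery, error bounds.**

## I. Introduction

Ramp metering reduces freeway delay by choosing when queued vehicles may join the mainline. With the CTM [2] as the traffic model, the best metering rates solve a finite-horizon optimal control problem. Every mainline flow in this problem is a minimum of several affine terms, so the dynamics are not differentiable.

In [3], the minima are relaxed to inequalities, and the resulting linear program solves the problem when mainline congestion does not obstruct the on-ramps. In [4], the relaxation is made exact by controlling the demand of every cell. In [5] and [6], the CTM is shown to be monotone and concave in cumulative flows. This gives an exact relaxation for controlled merges, again assuming unobstructed on-ramps where only the ramp is controlled.

In [1], each minimum is replaced by a square-root approximation, and the density bounds are kept as constraints. The main theorem of [1] states that limit points of the smoothed optimal controls are optimal. It gives no rate. In [7], the same operator is used in a second-order traffic model, with an error bound for the operator itself. In [8], convexity and value bounds are proved for smoothed dynamic programs without state constraints.

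Smoothing can sometimes be made exact. In [9] and [10], Huber smoothing of linear $\ell_1$ problems and of linear programs is shown to give piecewise linear solution paths that end at exact solutions. In [11], Richardson extrapolation raises the order of accuracy of smoothing for convex problems. In [12], local rates for regularized complementarity constraints are obtained under constraint qualifications and second-order conditions.

These results fall into three groups: (i) exact relaxations, which need further actuators or assumptions on congestion; (ii) smoothing results that are approximate or asymptotic; and (iii) exact smoothing results, which rely on a convex piecewise quadratic smoothed problem. The third group does not cover the CTM, where the minima are nested over the horizon and the feasible set can be nonconvex.

For feasible problems satisfying the time-step condition, our contributions are the following.

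(i) We prove that, with widened density bounds, a compactly supported smoothing and sufficiently small $\epsilon$, an exactly optimal control can be recovered from smoothed optimal controls (Theorem 2). This is the main result.

(ii) We bound the excess delay for every $\epsilon$, also for the operator of [1], and show that the order $\epsilon T^2$ is attained (Theorem 1).

(iii) We give a sufficient co-state test for global optimality (Theorem 3).

(iv) We show that the main theorem of [1] is false as stated, even when some control satisfies all density bounds strictly (Example 1).

Section II states the problem. Section III introduces the approximate model and proves the main results. Section IV gives the co-state test and the algorithm. Section V contains two analytical examples, and Section VI concludes. Auxiliary lemmas are proved in the Appendix.

## II. Optimization Problem

### A. Primal Cell Transmission Model

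We use the model of [1], with cells $i=1,\dots,I$ and time steps $t=1,\dots,T$, where $T\ge2$. The notation is listed in Table I.

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $\Delta x_i,\ \Delta t$ | cell length, time step |
| $v_i,\ w_i$ | free-flow speed, backward wave speed |
| $C_i,\ \rho_{max,i}$ | capacity, jam density |
| $J$ | nonempty set of cells with an on-ramp |
| $\rho_{i,t},\ f_{i,t},\ q_{j,t}$ | density, outflow, ramp queue |
| $d_{j,t},\ s_{i,t}$ | given ramp demand and off-ramp flow |
| $r_{j,t}$ | metering rate, with $r_{i,t}=0$ for $i\notin J$ |

The control is $r=(r_{j,t})\in\mathbb R^n$, where $j\in J$, $t\le T-1$ and $n=|J|(T-1)$. We use the maximum norm. The initial state, the inflow $f_{0,t}$ and the density $\rho_{I+1,t}$ of a downstream boundary cell are given. The problem is

$$\text{(PCTM)}\quad \min_r\ D(r)=\Delta t\sum_{t=1}^T\Big[\sum_{i=1}^I\Delta x_i\Big(\rho_{i,t}-\frac{f_{i,t}}{v_i}\Big)+\sum_{j\in J}q_{j,t}\Big]\tag{1}$$

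subject to

$$\rho_{i,t+1}=\rho_{i,t}+\frac{\Delta t}{\Delta x_i}(f_{i-1,t}-f_{i,t}+r_{i,t}-s_{i,t}),\tag{2}$$

$$f_{i,t}=\min\big\{\min\{v_i\rho_{i,t},C_i\},\ \min\{C_{i+1},w_{i+1}(\rho_{max,i+1}-\rho_{i+1,t})\}\big\},\tag{3}$$

$$q_{j,t+1}=q_{j,t}+\Delta t(d_{j,t}-r_{j,t}),\tag{4}$$

$$0\le\rho_{i,t}\le\rho_{max,i},\tag{5}$$

$$0\le q_{j,t}\le q_{max,j},\qquad 0\le r_{j,t}\le r_{max,j}.\tag{6}$$

Equations (1)–(4) define $D(r)$ and $\rho_{i,t}(r)$ for every $r\in\mathbb R^n$. Let $P$ be the polytope of controls satisfying (6), and let $F\subseteq P$ consist of those that also satisfy (5). We make two assumptions.

**(A1)** $0<v_i\Delta t\le\Delta x_i$ and $0<w_i\Delta t\le\Delta x_i$ for $i=1,\dots,I$.

**(A2)** $F\ne\emptyset$.

The optimal value is denoted by $D^*$ and the set of optimal controls by $F^*$.

### B. Existing Solution Methods

*1) Linear Inequality Relaxation:* Replacing (3) by four inequalities gives a convex feasible set, whereas $F$ can be nonconvex. For example, let $I=1$, $T=3$ and $\Delta t=\Delta x_1=1$. Let the cell and the boundary cell have $v=w=C=1$ and $\rho_{max}=2$. The cell starts empty and the boundary cell stays empty. Take $f_0=d=0$, $q_{1,1}=q_{max,1}=r_{max,1}=2$ and $(s_{1,1},s_{1,2})=(0,1)$. Then $\rho_{1,3}=\max\{r_{1,1}-1,0\}+r_{1,2}-1$. The controls $(2,0)$ and $(0,1)$ are feasible, but their midpoint is not.

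*2) Smoothing:* Problem APCTM of [1] smooths (3) and leaves (5) unchanged. The convergence proof needs feasible controls of APCTM that tend to an optimal control of PCTM. Example 1 shows that such controls need not exist.

## III. Approximate Model

### A. Min Approximation

A *kernel* is an even, convex, continuously differentiable function $\psi$ on $\mathbb R$ such that $\psi(z)-|z|/2$ is nonnegative and tends to zero as $|z|\to\infty$. It is *compact* if $\psi(z)=|z|/2$ for $|z|\ge1$. For $\epsilon>0$, put

$$m_\epsilon(x,y)=\frac{x+y}{2}-\epsilon\,\psi\Big(\frac{x-y}{\epsilon}\Big),\qquad \kappa=\psi(0).\tag{7}$$

Such operators are classical [13], [14]. The operator of [1] has $\psi(z)=\frac12\sqrt{z^2+1/4}$. A compact kernel is obtained by taking $\psi(z)=(z^2+1)/4$ on $[-1,1]$. Both have $\kappa=1/4$.

Replacing the three minima in (3) by $m_\epsilon$ gives the flow function

$$f_i^\epsilon(\rho,\rho')=m_\epsilon\big(m_\epsilon(v_i\rho,C_i),\ m_\epsilon(C_{i+1},w_{i+1}(\rho_{max,i+1}-\rho'))\big).\tag{8}$$

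We write $\rho^\epsilon_{i,t}(r)$, $f^\epsilon_{i,t}(r)$ and $D^\epsilon(r)$ for the resulting densities, flows and delay. The superscript $0$ refers to the unsmoothed model.

Following [5] and [6], define the cumulative flows $N^\epsilon_{i,t}=\Delta t\sum_{\tau<t}f^\epsilon_{i,\tau}$ for $t\le T+1$. By (2),

$$\Delta x_i\rho^\epsilon_{i,t}=\Delta x_i\rho_{i,1}+N^\epsilon_{i-1,t}-N^\epsilon_{i,t}+\Delta t\sum_{\tau<t}(r_{i,\tau}-s_{i,\tau}).\tag{9}$$

When (4) and (9) are inserted in (1), the metering rates cancel. Hence, for $\epsilon\ge0$,

$$D^\epsilon(r)=D_c-\Delta t\sum_{t=1}^TN^\epsilon_{I,t}-\sum_{i=1}^I\frac{\Delta x_i}{v_i}N^\epsilon_{i,T+1},\tag{10}$$

where $D_c$ depends on neither $r$ nor $\epsilon$.

### B. Approximate Model

Let $\Lambda=\sum_i\Delta x_i/v_i$ be the free-flow travel time, and put

$$\eta_t=2\kappa\epsilon\,\Delta t\,(t-1),\qquad W=\Delta t^2\,T(T-1)+2T\Delta t\,\Lambda .$$

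The relaxed approximate problem is

$$\text{(RPCTM}(\epsilon))\quad\min_{r\in P}D^\epsilon(r)\quad\text{s.t.}\quad-\eta_t\le\Delta x_i\rho^\epsilon_{i,t}(r)\le\Delta x_i\rho_{max,i}+\eta_t,\ \ \forall i,t.\tag{11}$$

Its feasible set is $F^\epsilon$ and its optimal value is $V(\epsilon)$. Problem APCTM is (11) with the square-root kernel and with $\eta_t$ replaced by zero.

**Theorem 1:** *Assume (A1) and (A2), and fix a kernel. For every $\epsilon>0$, Problem RPCTM$(\epsilon)$ has an optimal solution. Let $r^\epsilon$ be any such solution.*

*(i) We have*

$$D(r^\epsilon)\le V(\epsilon)\le D^*+\kappa\epsilon W,\tag{12}$$

$$-2\eta_t\le\Delta x_i\rho_{i,t}(r^\epsilon)\le\Delta x_i\rho_{max,i}+2\eta_t,\quad\forall i,t.\tag{13}$$

*(ii) There is a constant $K$, independent of $\epsilon$, such that $\operatorname{dist}(r^\epsilon,F^*)\le K\epsilon$.*

*(iii) There is $c>0$, depending only on the kernel, with the following property. For every $T\ge16$ divisible by $8$, some two-cell instance with $\Delta t=1$, $\Lambda=2$ and $F=P$ satisfies $D(r^\epsilon)-D^*\ge c\epsilon T^2$ for all sufficiently small $\epsilon$.*

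*Proof:* By Lemma 2 (see Appendix), every control satisfies

$$\Delta x_i|\rho^\epsilon_{i,t}-\rho_{i,t}|\le\eta_t,\qquad 0\le D^\epsilon-D\le\kappa\epsilon W.$$

The first estimate gives (13) and $F\subseteq F^\epsilon$. Thus $F^\epsilon$ is nonempty and compact, and an optimal solution exists. For $r^*\in F^*$, the second estimate gives

$$D(r^\epsilon)\le D^\epsilon(r^\epsilon)\le D^\epsilon(r^*)\le D^*+\kappa\epsilon W.$$

This proves (i).

Part (ii) follows from a standard polyhedral error bound [15], whose short proof we include. Let $G(r)$ be the largest of $0$, $D(r)-D^*$ and the violations of (5). The zero set of $G$ in $P$ is $F^*$. Divide $P$ into finitely many polytopes on each of which $G$ is affine. If $G$ vanishes at all their vertices, then $F^*=P$. Otherwise, let $G_0$ be its least positive value at a vertex.

Write $r\in P$ as a convex combination of the vertices of one of these polytopes. The vertices with $G>0$ have total weight $p\le G(r)/G_0$. If $p<1$, the normalized combination of the other vertices lies in $F^*$, within $p\operatorname{diam}P$ of $r$. If $p=1$, every point of $F^*$ is that close. Since (i) bounds $G(r^\epsilon)$ by a constant times $\epsilon$, we obtain (ii).

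Part (iii) is proved in Example 2. ∎

With $H=T\Delta t$, we have $W\le H^2+2H\Lambda$, so (12) does not deteriorate when the grid is refined. For the first freeway in [1], with $33$ prediction steps, $\kappa=1/4$ and $\epsilon=10^{-4}$ veh/s, the bound $\kappa\epsilon W$ is below $18$ vehicle-seconds.

At least half of the upper margin $\eta_t$ is needed. Take one cell at jam density, with inflow $C$, no ramp traffic and an empty boundary cell. Let both cells have the same triangular fundamental diagram, of capacity $C$. The true density stays at $\rho_{max,1}$. However, $f^\epsilon_{1,t}\le m_\epsilon(C,C)=C-\kappa\epsilon$, so $\Delta x_1(\rho^\epsilon_{1,t}-\rho_{max,1})\ge\eta_t/2$.

### C. Exact Recovery

By Theorem 1(iii), no kernel makes the smoothed control itself optimal in general. The next theorem shows that, for a compact kernel, the error can be removed completely.

Let $r(\epsilon)$ be the lexicographically least optimal solution of RPCTM$(\epsilon)$. It exists because the optimal set is compact. This choice matters only when the optimal solution is not unique.

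**Theorem 2:** *Assume (A1) and (A2), and let the kernel be compact. There exist $\epsilon_0>0$, $r^*\in F^*$, $h^*\in\mathbb R^n$ and $g\in\mathbb R$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(i) We have $r(\epsilon)=r^*+\epsilon h^*$ and $V(\epsilon)=D^*+\epsilon g$. In particular,*

$$2r(\epsilon/2)-r(\epsilon)\in F^*,\qquad 2V(\epsilon/2)-V(\epsilon)=D^*.\tag{14}$$

*(ii) From any optimal solution of RPCTM$(\epsilon)$, a point of $F^*$ is obtained by at most $n$ moves along explicit line segments, followed by the solution of one linear system.*

*(iii) Every strict local minimizer of RPCTM$(\epsilon)$ has the form $\bar r+\epsilon h$, where $\bar r\in F$ and $\bar r+\epsilon'h$ is a strict local minimizer of RPCTM$(\epsilon')$ for every $\epsilon'\in(0,\epsilon_0]$.*

*If the data, listed for every cell and time step, are rational with total binary length $L$, one can take $\epsilon_0=2^{-p(L)}$ for a universal polynomial $p$.*

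We first fix some terminology. Number the $M=3IT$ two-argument minima in (3) in their order of evaluation, and call them *nodes*. Let $z_k$ be the output of node $k$. Its arguments $x_k,y_k$ are affine functions of $(r,z_1,\dots,z_{k-1})$, and we call $x_k-y_k$ its *gap*. The objective is affine in $(r,z)$. Each constraint of (11), including those defining $P$, reads

$$c_l(r,z)\le\epsilon b_l,$$

with $c_l$ affine and $b_l\ge0$. None of these coefficients depends on $\epsilon$, and $\epsilon=0$ gives Problem PCTM.

Let $\mathcal A$ be the finite list consisting of the gaps, the functions $c_l$, the objective and the coordinates of $r$. For $a\in\mathcal A$, write $a^\epsilon(r)$ for its value when all nodes use $m_\epsilon$, where $m_0=\min$.

A *pattern* $\sigma$ selects one argument at each node. Write $a^\sigma(r)$ for the value of $a$ when every node returns its selected argument. This is an affine function of $r$. A *basic point* is the unique solution of $n$ equations $a^\sigma(r)=0$, where the functions $a$ are gaps or constraint functions and $\sigma$ is common to all of them. There are finitely many basic points, and they do not depend on $\epsilon$.

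Now let $r\in F^\epsilon$. A pattern *fits* $r$ if it selects a smallest argument at each node of the smoothed evaluation at $r$. A gap $a$ is *tight* if $|a^\epsilon(r)|\le\epsilon$, and $c_l$ is *tight* if $c_l^\epsilon(r)=\epsilon b_l$. The point $r$ is *pinned* if, for some fitting pattern $\sigma$, the gradients $\nabla a^\sigma$ of the tight functions span $\mathbb R^n$. Pinned points play the role of vertices. The moves in (ii) and the bit-length estimate adapt standard arguments from linear programming [16].

*Proof of Theorem 2:* Take $R$ and $\epsilon_0$ from (25) in the Appendix. Call $(\bar r,h)$ a *pair* if $\bar r$ is basic and $\|h\|\le R$.

By Lemma 3(a), a feasible point that is not pinned is the midpoint of a nontrivial feasible segment on which $D^\epsilon$ is affine. Such a point is not a strict local minimizer. Nor is it $r(\epsilon)$, because the whole segment would be optimal and one endpoint would be lexicographically smaller. Hence $r(\epsilon)$ and all strict local minimizers are pinned. By Lemma 3(b), every pinned point equals $\bar r+\epsilon h$ for a pair with $\|h\|\le R-1$.

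*(i)* Write $r(\epsilon_0)=r^*+\epsilon_0h^*$ and $r(\epsilon)=\bar r+\epsilon h$ in this form. By Lemma 4(b), both pairs give feasible points at both parameter values, and $r^*\in F$.

Order points lexicographically, first by the smoothed objective and then by their coordinates. At $\epsilon_0$, the point given by $(r^*,h^*)$ is no larger than the point given by $(\bar r,h)$. By Lemma 4(c), the same is true at $\epsilon$. Since $r(\epsilon)$ is the unique least feasible point, $r(\epsilon)=r^*+\epsilon h^*$.

Lemma 4(a) now gives $V(\epsilon)=D(r^*)+\epsilon g$, with $g$ independent of $\epsilon$. Letting $\epsilon\to0$ in (12) yields $D(r^*)\le D^*$. Thus $r^*\in F^*$, and (14) follows.

*(ii)* Start from an optimal solution and fix a fitting pattern. While the tight gradients do not span $\mathbb R^n$, choose a nonzero vector orthogonal to them and move to the endpoint described in Lemma 3(a). Optimality forces $D^\epsilon$ to be constant along the move, and the dimension of the span increases. After at most $n$ moves, we reach a pinned optimal solution.

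Solve $a^\sigma(\bar r)=0$ for $n$ tight functions with independent gradients. By Lemma 3(b), the pinned solution is $\bar r+\epsilon h$ for a pair $(\bar r,h)$. Lemma 4(b) gives $\bar r\in F$. The equality

$$D^{\epsilon'}(\bar r+\epsilon'h)=D^{\epsilon'}(r^*+\epsilon'h^*)$$

holds at $\epsilon'=\epsilon$, so by Lemma 4(c) it holds on $(0,\epsilon_0]$. Letting $\epsilon'\to0$ gives $D(\bar r)=D^*$.

*(iii)* Write the minimizer as $\bar r+\epsilon h$ with $\bar r$ basic and $\|h\|\le R-1$. Then $(\bar r,h')$ is a pair for all $h'$ near $h$. By Lemma 4, $\bar r\in F$, and neither the feasibility of $\bar r+\epsilon'h'$ nor the sign of

$$D^{\epsilon'}(\bar r+\epsilon'h')-D^{\epsilon'}(\bar r+\epsilon'h)$$

depends on $\epsilon'\in(0,\epsilon_0]$. Strict local minimality is therefore preserved.

The statement on rational data follows from Lemma 5. ∎

## IV. Co-State Formulas

### A. A Test for Global Optimality

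Gradient-based solvers return stationary points. We give a condition under which such a point is optimal for RPCTM$(\epsilon)$, so that the results above apply to it. The proof combines the concave monotone structure of [6] with Mangasarian's sufficiency argument [17].

For multipliers $\mu_{i,t}$, $2\le t\le T$, put

$$\mathcal L(r)=D^\epsilon(r)+\sum_{i,t}\mu_{i,t}\Delta x_i\rho^\epsilon_{i,t}(r).$$

A control $r\in F^\epsilon$ is *stationary* with multipliers $\mu$ if two conditions hold. First, $\nabla\mathcal L(r)\cdot(r'-r)\ge0$ for all $r'\in P$. Second, $\mu_{i,t}$ is positive only at an active upper bound of (11), and negative only at an active lower bound.

Define

$$\alpha_i=\frac{\Delta t}{\Delta x_i}\,\partial_1f_i^\epsilon,\qquad\beta_i=-\frac{\Delta t}{\Delta x_{i+1}}\,\partial_2f_i^\epsilon\ \ (i<I),\qquad\beta_I=0.\tag{15}$$

Evaluate these coefficients along the smoothed trajectory of $r$ at time $t$. Let $\Pi_t$ be the $I\times I$ matrix given by

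$$(\Pi_ty)_i=\alpha_iy_{i-1}+(1-\alpha_i-\beta_i)y_i+\beta_iy_{i+1},\qquad y_0=y_{I+1}=0.$$

With $\mu_{I+1,t}=0$, put

$$\omega_{i,t}=\Delta t\,\mathbf 1_{\{i=I\}}+\mu_{i,t}-\mu_{i+1,t}\ \ (2\le t\le T),\qquad\omega_{i,T+1}=\Delta x_i/v_i.$$

The co-state is defined by

$$\lambda_{T+1}=\omega_{T+1},\qquad\lambda_t=\omega_t+\Pi_t^\top\lambda_{t+1},\quad t=T,\dots,2.\tag{16}$$

**Theorem 3:** *Assume (A1), and fix any kernel and $\epsilon>0$. A stationary control whose co-state is nonnegative is an optimal solution of RPCTM$(\epsilon)$. The co-state is nonnegative whenever $\mu=0$.*

*Proof:* By (9) and (10), $\mathcal L$ is an affine function of $r$ minus $\sum_{t=2}^{T+1}\omega_t\cdot N_t^\epsilon$. For another control $r'$, put

$$\delta_t=N^\epsilon_t(r)+\nabla N^\epsilon_t(r)(r'-r)-N^\epsilon_t(r').$$

Consider the tangent plane of $f_i^\epsilon$ at the time-$t$ densities of $r$. Let $\xi_{i,t}$ be $\Delta t$ times the excess of this plane over $f_i^\epsilon$ at the time-$t$ densities of $r'$. By concavity (Lemma 1), $\xi_{i,t}\ge0$.

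Subtract the recursion $N^\epsilon_{i,t+1}=N^\epsilon_{i,t}+\Delta tf^\epsilon_{i,t}$ at $r'$ from its linearization at $r$. By (9), we obtain $\delta_1=0$ and $\delta_{t+1}=\Pi_t\delta_t+\xi_t$. Then (16) gives

$$\mathcal L(r')-\mathcal L(r)-\nabla\mathcal L(r)\cdot(r'-r)=\sum_{t=2}^{T+1}\omega_t\cdot\delta_t=\sum_{t=1}^T\lambda_{t+1}\cdot\xi_t\ge0.$$

For $r'\in F^\epsilon$, the two stationarity conditions now imply

$$D^\epsilon(r')-D^\epsilon(r)\ge\mathcal L(r')-\mathcal L(r)\ge0.$$

If $\mu=0$, then $\omega\ge0$. The entries of $\Pi_t$ are nonnegative by Lemma 1, so $\lambda\ge0$. ∎

In particular, a stationary point of the original Problem APCTM with zero density multipliers is optimal for RPCTM$(\epsilon)$. Under (A1) and (A2), it satisfies Theorem 1(i) and (ii).

### B. Algorithm

**Algorithm 1: Smoothing With Extrapolation**

1. Choose a compact kernel and $\epsilon>0$.
2. Solve RPCTM$(\epsilon)$ and RPCTM$(\epsilon/2)$ to global optimality. A nonnegative solution of (16) certifies a stationary point.
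3. If there are several optimal solutions, select the lexicographically least one.
4. Return $2r(\epsilon/2)-r(\epsilon)$.

Under (A1) and (A2), the output is optimal for PCTM whenever $\epsilon\le\epsilon_0$. Theorem 2(ii) gives an alternative that uses one smoothed solution and no tie-breaking.

## V. Analytical Studies

In both examples, $I=2$ and $\Delta t=\Delta x_i=v_i=w_i=1$. We take $\rho_{max,i}=2C_i$, so the fundamental diagrams are triangular. The boundary cell is empty and the kernel is arbitrary. By Lemma 1, $m_\epsilon(x,y)=\min\{x,y\}-o(\epsilon)$ uniformly when $|x-y|$ is bounded away from zero.

### A. Example 1

*1) Scenario:* Let $T=4$, $(C_1,C_2,C_3)=(1,2,4)$, $(\rho_{1,1},\rho_{2,1})=(\frac12,2)$ and $s=0$. The inflows for $t=1,2,3$ are $(\frac78,0,0)$.

The ramp of cell 1 has no arrivals, $q_{1,1}=q_{max,1}=1$ and $r_{max,1}=\frac14$. The ramp of cell 2 has $q_{2,1}=q_{max,2}=0$, $r_{max,2}=3$ and demands $(\frac32,3,0)$, so its rates equal its demands. The free variables are $u_t=r_{1,t}\in[0,\frac14]$.

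*2) Results:* Put $x=\frac78+u_1$, $p=\min\{x,1\}$ and $p'=\min\{x+u_2,1\}$. The true trajectory is as follows.

| $t$ | $\rho_{1,t}$ | $\rho_{2,t}$ | $f_{1,t}$ | $f_{2,t}$ |
|---|---|---|---|---|
| 1 | $1/2$ | $2$ | $1/2$ | $2$ |
| 2 | $x$ | $2$ | $p$ | $2$ |
| 3 | $x+u_2-p$ | $3+p$ | $p'-p$ | $2$ |
| 4 | $x+u_2+u_3-p'$ | $1+p'$ | $\rho_{1,4}$ | $1+p'$ |

All controls in $P$ are feasible. By (10),

$$D=\text{const}-(u_1+u_2+u_3)-p'.$$

The unique optimal control is $u=(\frac14,\frac14,\frac14)$. The control $(0,\frac14,\frac14)$ satisfies all density bounds strictly, so APCTM has optimal solutions for small $\epsilon$.

Fix $\delta>0$ and suppose that $u_1\ge\frac18+\delta$. We have $f^\epsilon_{1,1}=\frac12-o(\epsilon)$ and $f^\epsilon_{2,1}\le m_\epsilon(2,2)=2-\kappa\epsilon$. Since $\rho^\epsilon_{1,2}\ge1+\delta$ and $\rho^\epsilon_{2,2}=2+O(\epsilon)$, we also have $f^\epsilon_{1,2}=1-o(\epsilon)$. Finally, $f^\epsilon_{2,2}\le2$. Therefore

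$$\rho^\epsilon_{2,3}\ge4+\kappa\epsilon-o(\epsilon)>\rho_{max,2}$$

for small $\epsilon$, uniformly over these controls.

Every limit point of optimal solutions of APCTM thus has $u_1\le\frac18$, and its delay is at least $D^*+\frac18$. This disproves [1, Theorem 1] as stated. The argument is unchanged if the outflow of the last cell is defined to be its demand.

### B. Example 2

*1) Scenario:* Let $T\ge16$ be divisible by $8$, and put $t_0=7T/8+1$. Take $(C_1,C_2,C_3)=(2,1,2)$, $(\rho_{1,1},\rho_{2,1})=(3,1)$ and $f_{0,t}=1$. Only cell 2 has an on-ramp. It has no arrivals, and $q_{2,1}=q_{max,2}=r_{max,2}=\frac12$. The only nonzero off-ramp flow is $s_{2,t_0}=\frac12$.

Write $r_t=r_{2,t}$ and $e_t=r_t-s_{2,t}$. Then $P=\{r\ge0:\sum_tr_t\le\frac12\}$.

*2) Results:* Both flows equal $1$ at $t=1$. Induction gives $\rho_{1,t}\in[3,\frac72]$ and

$$\rho_{2,t+1}=1+e_t,\qquad f_{2,t+1}=1+\min\{e_t,0\},\qquad f_{1,t+1}=f_{2,t+1}-e_t.\tag{17}$$

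Hence $F=P$.

Fix $T$ and let $\epsilon\to0$. All error terms below are uniform on $P$. By Lemma 2, the smoothed densities are within $O(\epsilon)$ of the true ones. Thus

$$f^\epsilon_{2,t}=m_\epsilon(\rho^\epsilon_{2,t},1)+o(\epsilon),\qquad f^\epsilon_{1,t}=m_\epsilon(1,2-\rho^\epsilon_{2,t})+o(\epsilon).$$

Since $m_\epsilon(1,2-\rho)=m_\epsilon(\rho,1)+1-\rho$, equations (17) hold for the smoothed model up to $o(\epsilon)$, with $m_\epsilon$ in place of $\min$. By (10), $D^\epsilon$ equals a term independent of $r$ plus $\Phi_\epsilon+o(\epsilon)$, where

$$\Phi_\epsilon(r)=\sum_{t=1}^{T-1}\big[e_t-(T-t+1)\,m_\epsilon(e_t,0)\big].$$

Likewise, $D$ equals a constant plus $\Phi_0$.

Let $r^*$ release the whole queue at $t_0$, so that all $e_t$ vanish. Put $Y(r)=\sum_{t\ne t_0}r_t$, and note that $Y(r)\le\frac12-r_{t_0}$. Since $T-t_0+1=T/8$,

$$D(r)-D(r^*)=Y(r)+\Big(\frac T8-1\Big)\Big(\frac12-r_{t_0}\Big)\ge\frac T8\,Y(r).\tag{18}$$

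In particular, $r^*$ is optimal.

The function $z\mapsto m_1(z,0)$ is concave, with derivative $\frac12$ at zero. Choose $\theta>0$, depending only on the kernel, such that $m_1(\theta,0)-m_1(0,0)\ge\theta/3$. Let $r'$ release $\theta\epsilon$ at each $t\le T/2$ and the rest of the queue at $t_0$. For small $\epsilon$, it lies in $P=F^\epsilon$. We have $\sum_{t\le T/2}(T-t+1)\ge3T^2/8$, and $m_\epsilon(\cdot,0)$ is $1$-Lipschitz. Therefore

$$\Phi_\epsilon(r')-\Phi_\epsilon(r^*)\le-\frac{\theta\epsilon}3\cdot\frac{3T^2}8+\frac T8\cdot\frac{\theta\epsilon T}2=-\frac{\theta\epsilon T^2}{16}.\tag{19}$$

On the other hand, concavity gives, for every $r\in P$,

$$\Phi_\epsilon(r)-\Phi_\epsilon(r^*)\ge\sum_te_t\Big(1-\frac{T-t+1}2\Big)\ge-\frac T2\,Y(r).\tag{20}$$

Here the term at $t_0$ is nonnegative, because $e_{t_0}\le0$ and $T\ge16$.

Since $D^\epsilon(r^\epsilon)\le D^\epsilon(r')$, inequalities (19) and (20) yield $Y(r^\epsilon)\ge\theta\epsilon T/8-o(\epsilon)$. By (18),

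$$D(r^\epsilon)-D^*\ge\theta\epsilon T^2/64-o(\epsilon).$$

This proves Theorem 1(iii) with $c=\theta/65$.

## VI. Conclusion

Smoothing the CTM with unchanged density bounds can lead to a suboptimal limit. Under (A1) and (A2), widened bounds give an explicit error estimate of sharp order. With a compact kernel and sufficiently small $\epsilon$, they also allow exact recovery of an optimal control.

The lower bound on $\epsilon_0$ is exponentially small, and exactness is not claimed for the square-root kernel. The co-state test is only sufficient. When it fails, global optimality for the smooth problem must be established by other means, and we claim no polynomial-time algorithm. The size of the threshold on field data remains to be studied.

## Appendix

Lemmas 1 and 2 hold for every kernel. Lemmas 3–5 concern compact kernels.

**Lemma 1:** *The function $m_\epsilon$ is concave, its partial derivatives are nonnegative with sum one, and $m_\epsilon(x+z,y+z)=m_\epsilon(x,y)+z$. With $\varphi(z)=\psi(z)-|z|/2$,*

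$$\min\{x,y\}-m_\epsilon(x,y)=\epsilon\,\varphi\big((x-y)/\epsilon\big)\in[0,\kappa\epsilon].\tag{21}$$

*We have $\kappa>0$, and $\kappa\le\frac12$ for a compact kernel. The function $f_i^\epsilon$ is concave, and $0\le f_i^0-f_i^\epsilon\le2\kappa\epsilon$. Under (A1), the coefficients (15) satisfy $\alpha_i,\beta_i\ge0$ and $\alpha_i+\beta_i\le1$ at all real densities.*

*Proof:* Since $\psi$ is even and convex and $\psi(z)/z\to\frac12$ as $z\to\infty$, we have $0\le\psi'\le\frac12$ on $[0,\infty)$. So $\varphi$ is nonincreasing there, with slope at least $-\frac12$. This gives (21), and it gives $\kappa\le\frac12$ when $\varphi(1)=0$. If $\kappa=0$, then $\psi(z)=|z|/2$, which is not differentiable.

Concavity and the translation identity follow from (7). The partial derivatives of $m_\epsilon$ are $\frac12\mp\psi'$. The function (8) is a concave nondecreasing function of concave functions, so it is concave. Each of its two levels lowers the value by between $0$ and $\kappa\epsilon$.

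By the chain rule, $\partial_1f_i^\epsilon=pv_i$ and $\partial_2f_i^\epsilon=-p'w_{i+1}$, where $p,p'\ge0$ and $p+p'\le1$. The last claim now follows from (A1). ∎

The next lemma is a comparison argument of the kind used in [5] and [8].

**Lemma 2:** *Under (A1), every $r\in\mathbb R^n$ satisfies*

$$0\le N^0_{i,t}-N^\epsilon_{i,t}\le\eta_t,\qquad\Delta x_i|\rho^\epsilon_{i,t}-\rho_{i,t}|\le\eta_t,\qquad0\le D^\epsilon-D\le\kappa\epsilon W.$$

*Proof:* Put $Z_{i,t}=N^0_{i,t}-N^\epsilon_{i,t}$. Then $Z_{i,1}=0$ and $Z_{0,t}=0$. By (9),

$$\Delta x_i(\rho^\epsilon_{i,t}-\rho_{i,t})=Z_{i,t}-Z_{i-1,t}.\tag{22}$$

In $f_{i,t}-f^\epsilon_{i,t}$, add and subtract the value of $f_i^\epsilon$ at the true densities. The mean value theorem and (22) give

$$Z_{i,t+1}=\alpha_iZ_{i-1,t}+(1-\alpha_i-\beta_i)Z_{i,t}+\beta_iZ_{i+1,t}+\Delta t\,(f_i^0-f_i^\epsilon)(\rho_{i,t},\rho_{i+1,t}).$$

Here $\alpha_i,\beta_i$ are evaluated at an intermediate point. The term with $\beta_I$ is absent because the boundary density is given.

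By Lemma 1, the first three terms form a convex combination, and the last lies in $[0,2\kappa\epsilon\Delta t]$. Induction gives $0\le Z_{i,t}\le\eta_t$. The other two claims follow from (22) and (10). ∎

From now on the kernel is compact. Let $A\ge1$ bound the sum of the absolute values of the coefficients, constants included, of every $x_k$, $y_k$ and $a\in\mathcal A$. Put $B=(A+1)^{M+1}+\max_lb_l$. For all $a\in\mathcal A$,

$$|a^\epsilon(r)-a^0(r')|\le B(\epsilon+\|r-r'\|),\tag{23}$$

$$|a^\epsilon(r)-a^\sigma(r)|\le B\epsilon\quad\text{if }\sigma\text{ fits }r.\tag{24}$$

To prove these, let $E_k$ be the largest difference between the two evaluations among the controls and the first $k$ outputs. In both cases, (21) gives $E_k\le AE_{k-1}+\epsilon$. Hence $E_M+\epsilon\le(A+1)^M(E_0+\epsilon)$. The two values of $a$ differ by at most $AE_M$, which proves (23) and (24).

Let $\Gamma$ be the largest norm of the inverse of a matrix that defines a basic point. Let $\gamma$ be the least positive number among $1$, $|a^0(\bar r)|$ and $|a^0(\bar r)-a^0(\bar r')|$, where $a\in\mathcal A$ and $\bar r,\bar r'$ are basic. Define

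$$R=2B\Gamma+1,\qquad\epsilon_0=\frac{\gamma}{4B(1+R)}.\tag{25}$$

**Lemma 3:** *Let $\epsilon>0$ and $r\in F^\epsilon$, and let $\sigma$ fit $r$.*

*(a) Suppose that $h\ne0$ is orthogonal to $\nabla a^\sigma$ for every tight $a$. Then there are $\theta_-<0<\theta_+$ such that, on $[\theta_-,\theta_+]$, the point $r+\theta h$ is feasible and $D^\epsilon(r+\theta h)$ is affine in $\theta$. At $r+\theta_+h$, the pattern $\sigma$ still fits, and the tight gradients have a strictly larger span.*

*(b) Suppose that $n$ tight functions have independent gradients $\nabla a^\sigma$. Then the basic point $\bar r$ that they define satisfies $\|r-\bar r\|\le(R-1)\epsilon$.*

*Proof:* (a) Put $\tilde a(\theta)=a^\epsilon(r)+\theta\,\nabla a^\sigma\cdot h$. For each non-tight gap, require that $\tilde a(\theta)$ keep its initial sign and have absolute value at least $\epsilon$. For each non-tight constraint, require that $\tilde c_l(\theta)\le\epsilon b_l$.

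These are finitely many linear inequalities in $\theta$, all strict at zero. Some coordinate of $h$ is nonzero. The two rate bounds on that coordinate cannot be tight, so they bound $\theta$ on both sides. The inequalities therefore define a compact interval $[\theta_-,\theta_+]$ with zero in its interior.

We claim that, on this interval,

$$z_k^\epsilon(r+\theta h)=z_k^\epsilon(r)+\theta\,\nabla z_k^\sigma\cdot h,\qquad k=1,\dots,M.\tag{26}$$

Suppose that (26) holds for the nodes before $k$. Then the arguments of node $k$ change by $\theta\nabla x_k^\sigma\cdot h$ and $\theta\nabla y_k^\sigma\cdot h$.

If the gap of node $k$ is tight, these changes are equal. By the translation identity, the output changes by the same amount.

If the gap is not tight, it keeps its sign and has absolute value at least $\epsilon$. Since the kernel is compact, the node returns exactly the argument selected by $\sigma$. In both cases (26) holds for $k$.

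It follows that $a^\epsilon(r+\theta h)=\tilde a(\theta)$ for every $a\in\mathcal A$. So the point is feasible, the objective is affine, $\sigma$ still fits, and tight functions stay tight. At $\theta_+$, a further function becomes tight. Its gradient is not orthogonal to $h$, so the span increases.

(b) A tight function satisfies $|a^\epsilon(r)|\le B\epsilon$. By (24), $|a^\sigma(r)|\le2B\epsilon$. The $n$ chosen affine functions vanish at $\bar r$, so $\|r-\bar r\|\le2B\Gamma\epsilon$. ∎

**Lemma 4:** *Let $\bar r,\bar r'$ be basic points, let $\|h\|,\|h'\|\le R$, and let $\epsilon$ range over $(0,\epsilon_0]$.*

*(a) For every $a\in\mathcal A$, we have $a^\epsilon(\bar r+\epsilon h)=a^0(\bar r)+\epsilon\hat a$, where $\hat a$ is independent of $\epsilon$ and $|\epsilon\hat a|\le\gamma/4$.*

*(b) Whether $\bar r+\epsilon h\in F^\epsilon$ holds is independent of $\epsilon$. If it holds, then $\bar r\in F$.*

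*(c) For every $a\in\mathcal A$, the sign of $a^\epsilon(\bar r+\epsilon h)-a^\epsilon(\bar r'+\epsilon h')$, which may be zero, is independent of $\epsilon$.*

*Proof:* By (23) and (25),

$$|a^\epsilon(\bar r+\epsilon h)-a^0(\bar r)|\le\gamma/4,\qquad\epsilon\le\gamma/4,\qquad\epsilon b_l\le\gamma/4.\tag{27}$$

(a) We show by induction that $z_k^\epsilon(\bar r+\epsilon h)=z_k^0(\bar r)+\epsilon\hat z_k$, with $\hat z_k$ independent of $\epsilon$. By the induction hypothesis, node $k$ has arguments $\bar x+\epsilon\hat x$ and $\bar y+\epsilon\hat y$. Here $\bar x,\bar y$ are its unsmoothed arguments at $\bar r$, and $\hat x,\hat y$ do not depend on $\epsilon$.

If $\bar x=\bar y$, then (7) shows that the output is $\bar x+\epsilon\,m_1(\hat x,\hat y)$.

If $\bar x<\bar y$, then $\bar y-\bar x\ge\gamma$. By (27), the second smoothed argument exceeds the first by at least $3\gamma/4>\epsilon$. The output is therefore $\bar x+\epsilon\hat x$. The case $\bar x>\bar y$ is symmetric.

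This completes the induction. Since $a$ is affine in $(r,z)$, part (a) follows, with the bound taken from (27).

(b) Consider the constraint $c_l^0(\bar r)+\epsilon\hat c_l\le\epsilon b_l$. If $c_l^0(\bar r)>0$, then $c_l^0(\bar r)\ge\gamma$, and by (27) the constraint fails for every $\epsilon$. If $c_l^0(\bar r)<0$, it holds for every $\epsilon$ by the same estimates. If $c_l^0(\bar r)=0$, it is equivalent to $\hat c_l\le b_l$. Thus feasibility does not depend on $\epsilon$, and it implies $c_l^0(\bar r)\le0$ for all $l$.

(c) By (a), the difference equals

$$[a^0(\bar r)-a^0(\bar r')]+\epsilon(\hat a-\hat a').$$

The last term has absolute value at most $\gamma/2$. If the bracket is nonzero, it has absolute value at least $\gamma$ and determines the sign. Otherwise, the sign is that of $\hat a-\hat a'$. ∎

**Lemma 5:** *For rational data of total binary length $L$, the number $\epsilon_0$ in (25) is at least $2^{-p(L)}$ for a universal polynomial $p$.*

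*Proof:* Let $Q$ be the least common denominator of the coefficients of all $x_k$, $y_k$ and $a\in\mathcal A$, and take $A$ as small as its definition allows. Then $n$, $M$, $\log Q$ and $\log A$ are polynomially bounded in $L$. So is $\log B$, because $b_l\le T\Delta t$.

By induction on $k$, the affine function $Q^kz_k^\sigma$ has integer coefficients whose absolute values sum to at most $(QA)^k$. Hence $Q^{M+1}a^\sigma$ has integer coefficients whose absolute values sum to at most $U=(QA)^{M+1}$.

By Cramer's rule and Hadamard's inequality, $\Gamma\le nU^n$, and the coordinates of each basic point have a common denominator at most $U^n$. Each value $a^0(\bar r)$ equals $a^\sigma(\bar r)$ for some pattern $\sigma$, so its denominator is at most $U^{n+1}$. Therefore $\gamma\ge U^{-2(n+1)}$. Substitution in (25) gives the claim. ∎
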